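# A Short Robustness Proof for a Repaired One-way Secret Key Agreement

Claude

*Autonomous unpublished manuscript*

**Abstract.** In one-way secret key agreement, Alice and Bob turn correlated samples into a key using one message, which Eve may alter. Panja, Jiang and Safavi-Naini state a bound on the probability that their protocol accepts an altered message, for $n$-bit samples and tags of $t\le n/2$ bits. We show that the bound is false for their hash function at $t=n/2$, using an i.i.d. source whose erasure probability depends on $n$. We then replace that hash function and derive the same bound from one moment estimate, for all $t\le (n-\log (2n))/2$. For the remaining $t\le n/2$ we lose a factor of at most $2n$. Reliability and key length are unchanged. The new function is efficient, but it is drawn at random once, after the source distribution is fixed, and it adds $2n$ bits to the message.

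## I. Introduction

Two parties who observe correlated data can agree on a secret key without computational assumptions. In the source model of Maurer [3] and Ahlswede and Csiszár [4], Alice, Bob and Eve observe $\mathbf X$, $\mathbf Y$ and $\mathbf Z$, drawn from a public distribution. A secret key agreement is *one-way* (an OW-SKA) if the only communication is a message from Alice to Bob.

*Adversaries.* A passive Eve reads the message, and an active Eve may also replace it [5]. A protocol is *robust* if Bob is unlikely to accept a replacement.

*Constructions.* In the passively secure protocol of Sharifian et al. [6], Alice sends a hash of her sample and Bob searches a list of candidates for a match. Panja, Jiang and Safavi-Naini [1] make this hash serve as a message authentication code (MAC) as well. Their main result [1, Theorem 2] bounds Eve's success probability by

$$3(r+2)\,2^{\,n-t-\mu}.\tag{1}$$

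Here Alice holds $n$ bits, the tag has $t\le n/2$ bits, and the odd integer $r\ge3$ counts the blocks of a padded seed. The parameter $\mu$ is the smaller of the min-entropy and the fuzzy min-entropy of $\mathbf X$ given $\mathbf Z$.

### Our Work

The theorem cannot be proved as stated, so we prove a repaired version.

1. For the hash function of [1], bound (1) fails at $t=n/2$, and no constant can replace $3(r+2)$ (Proposition 1). The source in this counterexample is i.i.d., with a distribution that depends on $n$.

2. After changing that one function, we prove (1) for $t\le(n-\log(2n))/2$ (Theorem 2). The proof, in Section IV, writes Eve's success probability in terms of a matrix and bounds one moment using its row and column sums. It needs no counting of roots and no entropy chain rule, and it treats forgeries under Alice's sample and under other candidates together. It also covers sources that are not i.i.d.

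The repair falls short of the original statement in three ways. For the largest roughly $\frac12\log(2n)$ values of $t$, we obtain (1) only up to a factor $2n$. Our hash function is sampled, and works for each given source with probability at least $1-2^{-n}$; we do not give one function for all sources. Finally, the message has $5n+t$ bits instead of $3n+t$.

### A. Related work

The closest work after [1] is by Panja, Sharifian, Jiang and Safavi-Naini [2]. They modify the message of [1], correct its analysis and obtain new parameters through key-guessing probabilities. Our counterexample concerns [1], and we make no claim about the revised bound in [2].

Boyen et al. [7] authenticate public data by hashing it with a noisy secret, using a random oracle. Dodis et al. [8] and Cramer et al. [9] use algebraic MACs that tolerate additive shifts of the key, and [9] also uses public setup randomness. Fuzzy min-entropy is due to Fuller, Reyzin and Smith [10].

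Our tools are standard. The MAC has the affine Wegman–Carter form [12], and we use high moments under limited independence as in [13]. Fixing one such random function against a bounded family of attacks follows Faust et al. [11].

**Organization.** Section II fixes notation. Section III gives the protocol and its passive security. Section IV proves robustness, and Section V concludes. The Appendix analyses the MAC of [1] and is not used in the proofs of Theorems 1 and 2.

## II. Preliminaries

Throughout, $\mathbf X\in\{0,1\}^n$, all alphabets are finite, $1\le t\le n/2$, and $\log$ has base 2. Bit strings are identified with field elements through any fixed basis over $GF(2)$. We write $[w]_{1\cdots t}$ for the first $t$ bits of $w$, and $\|V\|_L=(\mathbb E|V|^L)^{1/L}$.

For a threshold $\nu$, Bob's list is
$$\mathcal R(y)=\{x: P_{\mathbf X|\mathbf Y}(x|y)\ge 2^{-\nu}\}.$$
It has at most $2^\nu$ elements. Put
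$$\alpha_z=\max_x\Pr[\mathbf X=x,\ \mathbf Z=z],\qquad \gamma_z=\max_x\Pr[x\in\mathcal R(\mathbf Y),\ \mathbf Z=z].$$
The conditional min-entropy and fuzzy min-entropy are
$$\tilde H_\infty(\mathbf X|\mathbf Z)=-\log\sum_z\alpha_z,\qquad \tilde H^{\sf fuzz}_{\nu,\infty}(\mathbf X|\mathbf Z)=-\log\sum_z\gamma_z,$$
and $\mu$ is their minimum. For $n$ independent copies of $(X,Y,Z)$, the first sum factors, so $\tilde H_\infty(\mathbf X|\mathbf Z)=n\tilde H_\infty(X|Z)$. The mean list size satisfies

$$N:=\mathbb E|\mathcal R(\mathbf Y)|=\sum_{x,z}\Pr[x\in\mathcal R(\mathbf Y),\ \mathbf Z=z]\le2^{n-\mu}.\tag{2}$$

### A. One-way secret key agreement

Alice computes a key $K\in\{0,1\}^\ell$ and a message $C$ from $\mathbf X$. Bob computes a key or the rejection symbol $\perp$ from $\mathbf Y$ and the message he receives. We use the security notions of [1].

**Definition 1 (Security).** The protocol is an $(\epsilon,\sigma)$-OW-SKA if Bob, on receiving $C$, outputs $K$ with probability at least $1-\epsilon$, and $(K,C,\mathbf Z)$ is within statistical distance $\sigma$ of $(U_\ell,C,\mathbf Z)$. Here $U_\ell$ is an independent uniform $\ell$-bit string.

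**Definition 2 (Robustness).** The protocol has robustness $\delta$ if every adversary, given $(\mathbf Z,C)$, has probability at most $\delta$ of producing a message $\tilde C\ne C$ that Bob does not reject.

## III. Design and analysis of the repaired protocol

### A. The protocol

Let $\mathbb F=GF(2^{3n})$, and embed $\{0,1\}^n$ in $\mathbb F$ by padding with zeros. The seeds are $s\in\mathbb F$ and $s'=(\xi_1,\xi_2)\in GF(2^n)^2$. Put $L=5n+t$, which will be the message length.

Choose independent uniform polynomials $F,G$ over $\mathbb F$ of degree less than $2L$. They are fixed once as part of the protocol's description, and Eve knows them. For a key length $\ell\le n$, define

$$h(x,s',s)=\big[sF(x)+G(x\|s')\big]_{1\cdots t},\qquad h'(x,s')=\big[\xi_2x^2+\xi_1x\big]_{1\cdots\ell}.$$

**Construction 1.**

- *Alice*, holding $x$, picks uniform independent seeds $s',s$. She outputs the key $h'(x,s')$ and sends $(h(x,s',s),s',s)$.
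- *Bob*, holding $y$, receives $(d,s',s)$. If exactly one $\hat x\in\mathcal R(y)$ satisfies $h(\hat x,s',s)=d$, he outputs $h'(\hat x,s')$. Otherwise he outputs $\perp$.

Evaluating $h$ takes $O(n)$ field operations.

### B. Relation with [1]

The two algorithms and $h'$ are those of [1]. In place of $h$, that paper splits $x$ into $a\in GF(2^t)$ and $b\in GF(2^{n-t})$ and uses

$$h_0(x,s',s)=a^3+s_1a+[g(b)]_{1\cdots t},\qquad g(b)=s_2b^{r+2}+\sum_{i=1}^r s_i'b^i.\tag{3}$$

Here $s=(s_1,s_2)$ with $s_2\ne0$, and the $s_i'$ are the blocks of the padded seed $s'$. At $t=n/2$, the shortest padding gives $r=5$. The following result, proved in the Appendix, is the reason for replacing $h_0$.

**Proposition 1.** *Fix $\lambda>0$ and $0<\epsilon<1$. Use $h_0$ with $n=2t$, $r=5$ and $\nu$ as in Theorem 1 below. There is an i.i.d. source, depending on $n$, for which (1) is at most $21e^{2\lambda}2^{-t}$, while some adversary succeeds with probability at least $(e^{3\lambda}-o(1))2^{-t}$ as $t\to\infty$.*

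Since $e^4>21$, the choice $\lambda=4$ refutes (1) for $h_0$.

### C. Security against passive adversaries

We recover the parameters of [1, Theorem 1] for binary $X$ and $t\le n/2$. The tag depends on the extractor seed, so we do not treat it as side information. We instead apply the collision argument of [14] to the tag and key together.

**Theorem 1.** *Let the source consist of $n$ independent copies of $(X,Y,Z)$ with $X$ a bit, and let $F$ be injective on $\{0,1\}^n$. For $0<\epsilon<1$, put $\epsilon_1=(1-1/\sqrt n)\epsilon$. Suppose that*
$$\nu=nH(X|Y)+(\log5)\sqrt{n\log(1/\epsilon_1)},\qquad \nu+\log(\sqrt n/\epsilon)\le t\le n/2,$$
$$\ell\le n\tilde H_\infty(X|Z)+2\log\sigma+2-t.$$
*Then Construction 1 is an $(\epsilon,\sigma)$-OW-SKA.*

*Proof.* Fix $x\ne x'$. For every $s'$, their tags agree with probability $2^{-t}$ over $s$, because $F(x)\ne F(x')$. Their keys agree with probability $2^{-\ell}$ over $s'$. Thus both agree with probability $2^{-t-\ell}$.

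*Reliability.* Let $I=-\ln P_{X|Y}(X|Y)$, $\eta=\nu-nH(X|Y)$ and $\theta=2\eta/(5n)\le1/5$. We use $e^w\le1+w+w^2e^w/2$ for $w\ge0$, and
$$\max_{0<p\le1}p^{4/5}\ln^2p=\left(\frac5{2e}\right)^2<\frac54\ln2.$$
As $X$ takes two values, these give
$$\mathbb Ee^{\theta I}\le1+\theta\,\mathbb EI+\tfrac54\theta^2\ln2\le2^{\theta H(X|Y)+5\theta^2/4}.$$
By independence, Markov's inequality and $(\log5)^2>5$,
$$\Pr[\mathbf X\notin\mathcal R(\mathbf Y)]\le2^{-\theta\eta+5n\theta^2/4}=2^{-\eta^2/(5n)}\le\epsilon_1.$$
A wrong candidate matches the tag with probability at most $2^{\nu-t}\le\epsilon/\sqrt n$. The total error is at most $\epsilon$.

*Secrecy.* Given $z$ and the seeds, let $q(d,k)$ be the distribution of the tag and key, and let $q(d)$ be its marginal. Since $\sum_dq(d)^2\ge2^{-t}$,
$$\sum_{d,k}\big(q(d,k)-2^{-\ell}q(d)\big)^2\le\sum_{d,k}q(d,k)^2-2^{-t-\ell}.$$
By the collision probability above, the right side averages over the seeds to at most $\max_xP_{\mathbf X|\mathbf Z}(x|z)$. Averaging over $z$ and applying Cauchy–Schwarz bounds the statistical distance by $\frac12\big(2^{t+\ell}\sum_z\alpha_z\big)^{1/2}\le\sigma$. ∎

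## IV. Robustness of Construction 1

### A. A moment bound for the MAC

For a message $c=(d,s',s)$, let $A_c=\{x:h(x,s',s)=d\}$ be the set of samples consistent with it.

**Lemma 1.** *If $c\ne\tilde c$ and $U,V\subseteq\{0,1\}^n$ each have at most $L$ elements, then*
$$\Pr_{F,G}[U\subseteq A_c,\ V\subseteq A_{\tilde c}]\le2^{-t(|U|+|V|)}.$$

*Proof.* The event involves at most $2L$ values of each polynomial. By interpolation, these values are independent and uniform. Different $x$ use different values, so the probability is a product over $x\in U\cup V$.

A point in only one set contributes $2^{-t}$. Consider a point in both. If the messages have different seeds, then
$$sF(x)+G(x\|s')\quad\text{and}\quad\tilde sF(x)+G(x\|\tilde s')$$
are linearly independent forms in those values, so the point contributes $2^{-2t}$. If they have the same seeds, their tags differ and it contributes $0$. ∎

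For a matrix $W$ indexed by pairs of $n$-bit strings, write $W(A,B)=\sum_{x\in A,\,x'\in B}W(x,x')$.

**Lemma 2.** *Let $W$ be a fixed nonnegative matrix with total sum $T$, row sums at most $2^t\alpha$, and column sums at most $\gamma$. For $c\ne\tilde c$, with the norm taken over $F,G$,*
$$\|W(A_c,A_{\tilde c})\|_L\le2^{-2t}T+\tfrac L2(\alpha+\gamma).$$

*Proof.* Expand the $L$-th power as a sum over sequences $(x_1,x_1'),\dots,(x_L,x_L')$. By Lemma 1, a sequence contributes in expectation at most $\prod_iW(x_i,x'_i)$, multiplied by $2^{-t}$ for each distinct row and for each distinct column that it uses. Charge each such factor to the first use of that row or column.

With the first $j$ pairs fixed, sum over the next pair:

- Pairs in a used column contribute at most $j\gamma$.
- Pairs in a used row and a new column contribute at most $2^{-t}\cdot j2^t\alpha=j\alpha$.
- Pairs in a new row and a new column contribute at most $2^{-2t}T$.

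Therefore
$$\mathbb E\,W(A_c,A_{\tilde c})^L\le\prod_{j=0}^{L-1}\big(2^{-2t}T+j(\alpha+\gamma)\big),$$
and the arithmetic–geometric mean inequality gives the claim. ∎

### B. Robustness analysis

**Theorem 2.** *Fix any distribution $P_{\mathbf{XYZ}}$ with $\mathbf X\in\{0,1\}^n$, any $\nu$, and $1\le t\le n/2$. With probability at least $1-2^{-n}$ over $F,G$, the polynomial $F$ is injective on $\{0,1\}^n$ and Construction 1 has robustness*

$$3\big(2^{-t}N+L2^{t-\mu}\big)\ \le\ 3\big(1+L2^{2t-n}\big)2^{n-t-\mu}.\tag{4}$$

*If $t\le(n-\log(2n))/2$, this is at most (1) for every $r\ge3$. In that range the protocol therefore has robustness $\delta$ whenever*
$$t\ge n+\log\frac{3(r+2)}\delta-\mu.$$
*For the remaining $t\le n/2$, bound (4) is at most $2n$ times (1).*

*Proof.* Let $\beta=\Pr[|\mathcal R(\mathbf Y)|>2^t]$ and
$$W_z(x,x')=\Pr\big[\mathbf X=x,\ \mathbf Z=z,\ x'\in\mathcal R(\mathbf Y),\ |\mathcal R(\mathbf Y)|\le2^t\big].$$
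This matrix does not depend on $F,G$. Its row sums are at most $2^t\alpha_z$ and its column sums are at most $\gamma_z$. The total sums $T_z$ satisfy $2^t\beta+\sum_zT_z\le N$.

Fix $F,G$ and an adversary, who may be taken deterministic. If she successfully replaces $c$ by $\tilde c$, then $\mathbf X\in A_c$ and $\mathcal R(\mathbf Y)$ meets $A_{\tilde c}$. The seeds are independent of the source, so her success probability is at most
$$\Phi(F,G)=\beta+\mathbb E_{s',s}\sum_{z,d}\ \max_{\tilde c\ne(d,s',s)}W_z\big(A_{(d,s',s)},A_{\tilde c}\big).$$

Now let $F,G$ be random. Each maximum has fewer than $2^L$ terms, and its $L$-th power is at most the sum of their $L$-th powers. Its norm is thus at most twice the bound in Lemma 2. There are $2^t$ tags $d$, so the triangle inequality gives
$$\|\Phi\|_L\le\beta+2^t\sum_z\big(2\cdot2^{-2t}T_z+L(\alpha_z+\gamma_z)\big)\le2\big(2^{-t}N+L2^{t-\mu}\big).$$

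By Markov's inequality for $\Phi^L$, the probability that $\Phi$ exceeds the left side of (4) is at most $(2/3)^L\le2^{-n-1}$. The probability that $F$ is not injective on $\{0,1\}^n$ is at most $\binom{2^n}2 2^{-3n}\le2^{-n-1}$. This proves the first assertion, and the inequality in (4) follows from (2).

Finally, $L\le5.5n$ and $r+2\ge5$. If $2^{2t-n}\le1/(2n)$, then $1+L2^{2t-n}\le3.75<r+2$. For every $t\le n/2$, we have $1+L2^{2t-n}\le1+5.5n\le2n(r+2)$. ∎

### C. Comparison with the original analysis

The proof in [1] counts common solutions of two tag equations. It splits into cases according to the offset between Alice's sample and the candidate Bob accepts. That count holds the offset fixed, although in an attack it varies with the samples. The matrix $W_z$ records the sample and the candidate jointly, so no offset is needed. The two entropies in $\mu$ enter as its row and column bounds.

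Since $N\le2^\nu$, Theorem 2 also gives robustness $3(2^{\nu-t}+L2^{t-\mu})$. This can be small when $\mu<n/2$, where (1) exceeds 1.

## V. Concluding remarks

With one hash function replaced, the protocol of [1] has its stated reliability and key length. It has its stated robustness for $t\le(n-\log(2n))/2$, and is within a factor $2n$ of it for the other $t\le n/2$. We leave open whether some hash function attains (1) in that last range, and whether one explicit function attains (4) for all sources. As in [1], Bob searches his whole list.

## Appendix: The MAC of Panja et al. [1]

Here $n=2t$, $r=5$ and $\mathbb K=GF(2^t)$, so (3) becomes $h_0=a^3+s_1a+g(b)$ with $\deg g=7$.

### A. The counterexample

Eve will add $u\ne0$ to the seed $s_1$ and add $v$ to the tag. If Alice's sample is $(a,b)$, then a candidate $(a+e,b+e')$ matches the altered message exactly when

$$g(b+e')+g(b)=\phi_e(a)+v,\tag{5}$$

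where
$$\phi_e(a)=ea^2+(e^2+u)a+e^3+(s_1+u)e.$$
Each $\phi_e$ is affine over $GF(2)$. The next lemma lets Eve exploit many offsets $e$ at once.

We use Bézout's inequality [15]: over an algebraically closed field, the common zero set of polynomials of positive degrees $d_1,\dots,d_m$ has at most $d_1\cdots d_m$ irreducible components.

**Lemma 3.** *Let $t$ be sufficiently large in terms of $j$. Let $s_1\in\mathbb K$, let $E\subseteq\mathbb K$ have $2^j$ elements, and let $D\subseteq\mathbb K$ be an affine $GF(2)$-subspace of codimension $j$. There are $u\ne0$ and $v$ such that at least $2^j$ points $a\in D$ satisfy $\phi_e(a)=v$ for exactly one $e\in E$.*

*Proof.* Let $\mathrm{Tr}$ be the trace to $GF(2)$. Let $M$ consist of the $2^j$ elements $m$ for which $\mathrm{Tr}(ma)$ is constant on $D$. Every linear functional on $\mathbb K$ is $w\mapsto\mathrm{Tr}(\kappa^2w)$ for a unique $\kappa$, and this correspondence is additive. Since $\mathrm{Tr}(w^2)=\mathrm{Tr}(w)$, the functional is constant on $\phi_e(D)$ exactly when $\kappa$ lies in
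$$V_e=\{\kappa:(e^2+u)\kappa^2+\sqrt e\,\kappa\in M\}.$$
For $u\ne0$, the displayed polynomial in $\kappa$ is nonconstant, so $\dim V_e\le j+1$.

We claim that the sum of the spaces $V_e$ is direct for all but $O_j(1)$ values of $u$. If it is not direct, then for some nonempty $E'\subseteq E$ and some $m_e\in M$, the system
$$(e^2+u)\kappa_e^2+\sqrt e\,\kappa_e=m_e\quad(e\in E'),\qquad\sum_{e\in E'}\kappa_e=0$$
has a solution with every $\kappa_e\ne0$. There are $O_j(1)$ such systems. Viewed in the variables $u,\kappa_e$ over $\overline{\mathbb K}$, each has $O_j(1)$ irreducible components. It suffices to show that $u$ is constant on every component on which no $\kappa_e$ vanishes identically.

In the function field of such a component,
$$u=e^2+\sqrt e/\kappa_e+m_e/\kappa_e^2\qquad(e\in E').$$
If $u$ is nonconstant, then so is each $\kappa_e$. Choose a place of the function field at which some $\kappa_e$ has a pole. Because the sum is zero, another $\kappa_f$ also has a pole there. Then $u$ takes both values $e^2$ and $f^2$ at that place, which is impossible for $e\ne f$. This proves the claim.

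Choose $u\ne0$ for which the sum is direct. The affine spaces $\phi_e(D)$ are then defined by jointly independent equations, so they share at least $2^{t-(j+1)2^j}$ points $v$.

For $e\ne f$, the equation $\phi_e(a)=\phi_f(a)$ is quadratic in $a$. Hence fewer than $4^j$ values $v$ have the form $\phi_e(a)=\phi_f(a)$ with distinct $e,f\in E$. Choose a shared point $v$ outside these values. For each $e$, pick $a_e\in D$ with $\phi_e(a_e)=v$. These $2^j$ points are distinct and have the required property. ∎

*Proof of Proposition 1.* Let $X$ be a uniform bit. With probability $p=\lambda/t$, independently of $X$, set $(Y,Z)=(?,X)$. Otherwise set $(Y,Z)=(X,?)$. Thus Eve learns exactly the bits that are erased for Bob. We have $\nu=2\lambda+\Theta(\sqrt n)$, so $t=n/2$ meets the condition of Theorem 1 for large $n$.

*The claimed bound.* If $J$ bits are erased, Bob's list consists of all $2^J$ completions when $J\le\nu$, and is empty otherwise. Hence $\gamma_z\le\alpha_z=\Pr[\mathbf Z=z]\,2^{J-n}$, and
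$$2^{-\mu}=2^{-n}(1+p)^n\le2^{-n}\exp(2\lambda).$$
So (1) is at most $21\exp(2\lambda)2^{-t}$.

*The attack.* Condition on the seeds and on a value $z$ with $j$ erasures in $a$ and $j'$ in $b$. Keep $j,j'$ fixed as $t$ grows, so that eventually $j+j'\le\nu$. Let $E$ be the set of strings supported on the erased positions of $a$, and let $D$ be the set of values of $a$ consistent with $z$. Eve chooses $u,v$ by Lemma 3, using only $z$ and $s_1$.

Under this conditioning, $a$ and $b$ are independent and uniform on sets of sizes $2^{t-j}$ and $2^{t-j'}$. By the lemma, with probability at least $4^j2^{-t}$ over $a$, exactly one candidate with $e'=0$ satisfies (5).

For $e'\ne0$, the left side of (5) has degree 6 in $b$, with leading coefficient $s_2e'$. For each $a$, therefore, at most $6\cdot2^{j+j'}$ values of $b$ produce a further match. Bob accepts with conditional probability at least
$$4^j2^{-t}\big(1-6\cdot2^{j+2j'-t}\big).$$

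The two erasure counts converge in distribution to independent Poisson variables of mean $\lambda$. Fatou's lemma now gives
$$\liminf_{t\to\infty}2^t\Pr[\text{Eve succeeds}]\ge\sum_{j\ge0}\exp(-\lambda)\frac{\lambda^j}{j!}4^j=\exp(3\lambda).\qquad∎$$

This attack violates (1), but its success probability is still small. Without the i.i.d. assumption, $h_0$ can fail completely. Let $t$ be even and let $\omega\in\mathbb K$ have order 3. Take $(a,b)$ uniform, $\mathbf Y=(a^3,b)$, $\mathbf Z$ constant and $\nu=2$. Then (1) equals $63\cdot2^{-t}$. Yet if Eve replaces $s_1$ by $\omega s_1$, Bob accepts with the unique candidate $(\omega^2a,b)$ whenever $s_1a\ne0$.

### B. What root counting proves

For completeness, we record a valid bound for the unchanged protocol, obtained by the fixed-offset method of [1], [8], [9]. Put
$$Q_z(x,e)=\Pr[\mathbf X=x+e,\ \mathbf Z=z,\ x\in\mathcal R(\mathbf Y)].$$

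**Proposition 2.** *For $n=2t$, $r=5$ and any source, the protocol with $h_0$ has robustness*
$$21\cdot2^t\sum_z\sum_e\max_xQ_z(x,e).$$

*Proof.* Fix messages $c\ne\tilde c$ and an offset $e\in\mathbb K^2$. The conditions that $x+e$ matches $c$ and that $x=(a,b)$ matches $\tilde c$ are given by two monic cubics in $a$. Their coefficients lie in $\mathbb K$, except for the constant terms, which have degree 7 in $b$. Since $3\nmid7$, neither cubic has a root in $\mathbb K[b]$, so both are irreducible.

They are also distinct. Equality of the $a^2$ and $b^6$ coefficients would force $e=0$, and equality of the others would then force $c=\tilde c$. Their resultant in $a$ is therefore nonzero, and it has degree at most 21 in $b$. This degree is the dimension of the quotient of $\mathbb K[a,b]$ by the two cubics, so they have at most 21 common zeros.

For fixed seeds, each triple $(z,d,e)$ thus contributes at most $21\max_xQ_z(x,e)$ to Eve's success probability. Summing over these triples gives the bound. ∎

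By comparison, the fuzzy min-entropy in (1) is $-\log\sum_z\max_x\sum_eQ_z(x,e)$. The two expressions differ in the order of the maximum and the sum over offsets, and Proposition 1 shows that this order cannot be exchanged.
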